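# A SHORT PROOF OF THE MAXIMUM-MARGIN LIMIT FOR JOINTLY TRAINED SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of a theorem of Anonymous (2027) on one-layer softmax attention with five trained factors. The theorem says that, after the exponential or logistic loss passes a threshold, the effective classifier divided by its margin converges to the hard-margin SVM solution for the limiting features. We cover gradient flow and small fixed-step gradient descent with no added hypothesis, and we recover the accompanying margin, balance, and rate statements. The proof uses the cube root of the smooth margin both as a clock and as a unit of length. Flow and descent then obey one equation, and convergence follows from two uses of the fact that bounded definable curves have finite length. The proof needs no growth exponent for attention, no compactification, and no conservation law, and it quotes no gradient inequality.

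## 1 INTRODUCTION

A classifier trained with an exponentially tailed loss keeps growing after it fits the labels, so its eventual decisions depend on its direction. For linear models, this direction tends to the hard-margin separator (Soudry et al., 2018). For homogeneous networks, a normalized margin increases (Lyu & Li, 2020), and definability forces the direction to converge (Ji & Telgarsky, 2020).

Softmax attention is not homogeneous. Anonymous (2027) nevertheless identify the limiting classifier for the model

$$f_i=p_i^\top X_iVWa,\qquad p_i=\mathrm{softmax}\big(X_iKQ^\top q_i/\sqrt d\big),$$

with all five factors trained. Their proof fills six appendices and gives separate flow and descent versions of most steps. We show that a different normalization removes most of this work.

### 1.1 Main Results

We reprove their main theorem (Theorem 4.4 there, Theorem 4.2 here). The same argument gives their Theorems 4.1–4.3, collected here as Theorem 4.1. We do not treat their token-selection results, which require further hypotheses.

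**Our Contribution.** The statements are theirs, and our contribution is the proof. It has four lemmas and a final calculation, which replace the original steps as follows.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| A priori bounds | Dissipation identity and attention energy | One bound on the speed |
| Attention | Growth exponent, from a polynomial gradient inequality, switching channels, and an ODE comparison | One pointwise estimate, proved by differentiating along a curve |
| Finite length | Adapted compactification and Kurdyka's inequality | Direct comparison with one curve |
| Balance | Conserved Gram differences and their discrete drift | The limiting stationarity equation |
| Gradient descent | Separate growth, length, and rate arguments | One lemma, after which the dynamics are treated together |

## 2 RELATED WORK

**Margin dynamics.** The smooth margin and its Euler-type inequality come from Lyu & Li (2020) and Ji & Telgarsky (2020), and Lemma A.1 is a version of their estimates. The latter paper also derives rank-one layers from stationarity, as we do. Cai et al. (2025) treat near-homogeneous networks and note that softmax falls outside their class. Schechtman & Schreuder (2025) view normalized descent on homogeneous networks as a perturbed flow.

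**Directions of gradient trajectories.** Kurdyka (1998) bounds the length of a gradient trajectory by that of a definable curve through points of nearly minimal slope. Daniilidis & Drusvyatskiy (2017) develop this method for moving sets, with the level value as time. Appendix D uses their method. It also adds a small power of the scale to the Lyapunov function, a device from the proof of Thom's gradient conjecture by Kurdyka et al. (2000). Grandjean (2007) proves the semialgebraic version of that conjecture at infinity.

Do et al. (2026a) prove finite spherical length for every gradient trajectory of a definable $C^1$ function, and Do et al. (2026b) prove non-oscillation. The first result already implies directional convergence for the flow considered here. However, its proof takes more than fifty pages, and its statement concerns exact flows rather than fixed-step iterates. We use neither result.

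**Jointly trained attention.** We keep three ideas from Anonymous (2027). A descent step is split into a tangential move and a rescaling of the head. The softmax gradient is expanded over token pairs, with the coefficients treated as free variables so that real algebraic geometry gives a power saving. Optimality is certified along a subsequence. We prove everything we need from these ideas below.

## 3 PRELIMINARIES

### 3.1 DATA AND MODEL

Sample $i\in[n]$ has a label $y_i\in\{\pm1\}$, a query $q_i\in\mathbb R^d$, and finitely many tokens $x_{ij}\in\mathbb R^d$, which form the rows of $X_i$. The parameters are $\Theta=(A,H)$, with $A=(Q,K)$, $H=(V,W,a)$, and

$$Q,K\in\mathbb R^{d\times d},\qquad V\in\mathbb R^{d\times d_1},\qquad W\in\mathbb R^{d_1\times d_2},\qquad a\in\mathbb R^{d_2}.$$

All norms are Euclidean or Frobenius. Put

$$z_i=X_iKQ^\top q_i/\sqrt d,\qquad p_i=\mathrm{softmax}(z_i),\qquad s_i=y_iX_i^\top p_i,$$

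$$v=VWa,\qquad m_i=s_i^\top v,\qquad q=\min_i m_i .$$

The signed features $s_i$ are bounded uniformly in $A$.

### 3.2 LOSSES AND DYNAMICS

For a loss $\ell$, let $\mathcal L=\frac1n\sum_i\ell(m_i)$. On the open set $U=\{n\mathcal L<\ell(0)\}$, define

$$\alpha=\ell^{-1}(n\mathcal L)>0,\qquad r=\|H\|^2/3,\qquad \Psi=\alpha/r^{3/2}.$$

Gradient flow is $\dot\Theta=-\nabla\mathcal L$, with training time $\mathcal T=t$. Gradient descent is $\Theta_{k+1}=\Theta_k-\eta\nabla\mathcal L(\Theta_k)$, with $\mathcal T=\eta k$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the data, the loss, and $\Theta_0$.

### 3.3 DEFINABLE FUNCTIONS

A set or map is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. It is *semialgebraic* if $\exp$ is not needed. Both classes are closed under Boolean operations, projections, composition, suprema, and differentiation. In both, every subset of $\mathbb R$ is a finite union of points and intervals (Tarski–Seidenberg; Wilkie, 1996).

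We use three textbook facts (van den Dries, 1998, Chapters 3, 6, and 7; van den Dries & Miller, 1996). The first two hold in either class.

**(T1) Monotonicity.** A real function on an open interval is $C^1$ and monotone near each endpoint, finite or infinite. Hence a bounded curve has finite length near each endpoint.

**(T2) Choice.** A subset of $I\times\mathbb R^m$ with a nonempty fiber over every point of $I$ contains the graph of a map $I\to\mathbb R^m$ in the same class.

**(T3) Power asymptotics.** As $\tau\to\infty$, a semialgebraic function is eventually zero or asymptotic to a nonzero multiple of $\tau^p$ for some $p\in\mathbb Q$.

## 4 IMPLICIT BIAS OF JOINT TRAINING

In this section, we state the results and outline the argument. Appendices A–E contain the complete proofs.

### 4.1 TRAINING ASSUMPTIONS

The hypotheses are those of Anonymous (2027), with time counted from the checkpoint.

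**(A1) Loss.** Either $\ell(x)=e^{-x}$ or $\ell(x)=\log(1+e^{-x})$.

**(A2) Checkpoint.** $n\mathcal L(\Theta_0)<\ell(0)$.

**(S1) Step size, for descent only.** $0<\eta\le\eta_\star$, for a positive threshold $\eta_\star$ determined by the data and $\Theta_0$. Appendix B supplies this threshold.

### 4.2 MARGIN GROWTH AND RATES

**Theorem 4.1** (Margin, balance, and rates)**.** *Assume (A1)–(A2), and (S1) for descent. The trajectory exists for all time, $\mathcal L\to0$, $r\to\infty$, and $\Psi$ is nondecreasing with a limit $\gamma_\infty\in(0,\infty)$. The ratios $\|V\|^2/r$, $\|W\|^2/r$, $\|a\|^2/r$, and $\|v\|/r^{3/2}$ tend to one. Also,*

$$q/\|v\|\to\gamma_\infty,\qquad \|A\|=o(\sqrt r),\qquad \|QK^\top\|=o(r),\qquad \|\Theta\|\sim\sqrt3\,\gamma_\infty^{-1/3}(\log\mathcal T)^{1/3},$$

*and for large $\mathcal T$,*

$$\frac{c}{\mathcal T(\log\mathcal T)^{8/3}}\le\mathcal L\le\frac{C}{\mathcal T(\log\mathcal T)^{4/3}}.$$

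### 4.3 THE LIMITING CLASSIFIER

Let $\mathcal Z_\infty$ be the set of all subsequential limits of $s_1,\dots,s_n$ as $t\to\infty$ or $k\to\infty$.

**Theorem 4.2** (Direction and maximum margin)**.** *Assume (A1)–(A2), and (S1) for descent.*

1. *The limits $\bar H_\infty=\lim H/\sqrt r$ and $u_\infty=\lim v/\|v\|$ exist, and*

$$\frac vq\to w_\infty:=\frac{u_\infty}{\gamma_\infty},\qquad \frac H{q^{1/3}}\to H_*:=\gamma_\infty^{-1/3}\bar H_\infty,\qquad \frac q{\log(2+\mathcal T)}\to1 .$$

   *Hence $\log(2+\mathcal T)$ may replace $q$ in the first two of these limits.*

2. *The following problem has $w_\infty$ as its only solution:*

$$\min_w\ \tfrac12\|w\|^2\quad\text{subject to}\quad s^\top w\ge1\ \text{ for all }s\in\mathcal Z_\infty. \tag{1}$$

### 4.4 WHY THE RESCALED TRAJECTORY CONVERGES

On $U$, define

$$\phi=\alpha^{1/3},\qquad b=\frac{\|H\|}{\phi},\qquad Y=\frac\Theta\phi,\qquad N=\frac{\nabla\phi}{\|\nabla\phi\|^2}. \tag{2}$$

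In the clock $\tau=\phi$, gradient flow is $\Theta'=N$. Homogeneity of the head gives $\|N\|\le b$. This one inequality makes $\Psi=3^{3/2}b^{-3}$ monotone and keeps $Y$ bounded. Descent obeys the same equation up to an error $O(1/\tau)$.

Along the flow, $\tau Y'=N-Y$, so

$$\tau\big(\tfrac12\|Y\|^2\big)'=-\|Y-N\|^2+\langle N,N-Y\rangle .$$

The last term would vanish if $\phi$ were homogeneous of degree one. For attention, we show that it is bounded by a negative power of $\tau$. This lets us compare the length of $Y$ with that of a bounded definable curve. Thus $Y$ converges, and $N$ has the same limit along a subsequence. Equating the two limits gives both balance and optimality in (1).

## 5 CONCLUSION

Measuring time and length by the same power of the smooth margin reduces the theorem to one equation for both dynamics. The specific form of softmax matters mainly through $p_{ij}p_{ik}\le e^{-|z_{ij}-z_{ik}|}$. Like the earlier arguments, ours relies on the o-minimality of the exponential. It gives no rate for the direction, and it leaves open the gap between the exponents $4/3$ and $8/3$.

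## AI USE STATEMENT

This paper was written by an AI model. Its proofs have not been refereed or machine-checked.

## A LOSS IDENTITIES

In this section, we record pointwise estimates for the quantities in (2). Set $\omega_i=\ell'(m_i)/\ell'(\alpha)$ and

$$\tau_0=\phi(\Theta_0),\qquad B=2\|\Theta_0\|/\tau_0,\qquad \Omega=\{\Theta\in U:\ \phi\ge\tau_0,\ \|\Theta\|\le B\phi\}.$$

**Lemma A.1** (Smooth margin)**.** *On $U$,*

$$-\nabla\mathcal L=\lambda\nabla\phi\ \text{ with }\ \lambda\asymp\phi^2e^{-\alpha},\qquad \nabla\phi=\frac1{3\phi^2}\sum_i\omega_i\nabla m_i, \tag{3}$$

$$0\le q-\alpha\le\log(2n),\qquad 0<\omega_i\le1,\qquad 1\le\sum_i\omega_i\le1+e^{-\alpha}, \tag{4}$$

$$0\le\langle H,\nabla_H\phi\rangle-\phi\le(n+1)\phi^{-2},\qquad \|N\|=\frac1{\|\nabla\phi\|}\le b,\qquad b\ge c. \tag{5}$$

*On $\Omega$, we have $1/B\le\|\nabla\phi\|\le C\phi^2$. Wherever $\phi\ge\tau_0/2$, we have $\|\nabla\phi\|+\|\nabla^2\phi\|\le\Lambda(\|\Theta\|)$ for a fixed polynomial $\Lambda$ with nonnegative coefficients.*

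*Proof.* Both losses satisfy

$$\frac{e^{-x}}{1+e^{-x}}\le|\ell'(x)|\le\ell(x)\le e^{-x},\qquad 0<\ell''\le|\ell'|.$$

Differentiating $\ell(\alpha)=\sum_i\ell(m_i)$ gives (3), with $\lambda=3\phi^2|\ell'(\alpha)|/n$. The bound on $q-\alpha$ follows from $\ell(q)\le\ell(\alpha)\le n\ell(q)$. Hence $\omega_i\le\min(1,2e^{\alpha-m_i})$ and $\sum_i\omega_i\le\ell(\alpha)/|\ell'(\alpha)|\le1+e^{-\alpha}$. Moreover, $|\ell'|$ equals $\ell$ or $1-e^{-\ell}$. Both are subadditive functions of $\ell$, so $\sum_i\omega_i\ge1$.

Since $m_i$ is cubic in $H$,

$$\phi^2\big(\langle H,\nabla_H\phi\rangle-\phi\big)=\sum_i\omega_i(m_i-\alpha)+\alpha\Big(\sum_i\omega_i-1\Big)\in[0,n+1].$$

Cauchy–Schwarz gives $\|H\|\|\nabla\phi\|\ge\phi$, and $\alpha\le q\le C\|H\|^3$ gives $b\ge c$.

Softmax has bounded first and second derivatives. Thus $\|\nabla m_i\|\le C(\|H\|^2+\|A\|\|H\|^3)$, and $\nabla^2m_i$ is polynomially bounded. Finally, $\ell''\le|\ell'|$ and $\omega_i\le1$ give $\|\nabla\omega_i\|\le\|\nabla m_i\|+\|\nabla\alpha\|$. The derivative bounds now follow from (3). □

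## B ONE EQUATION FOR FLOW AND DESCENT

In this section, we put both dynamics in the clock $\tau=\phi$. Descent iterates are interpolated linearly in $\mathcal T$, and derivatives are taken away from the breakpoints. A prime on a function of $\tau$ denotes $d/d\tau$.

**Lemma B.1** (Margin clock)**.** *Assume (A1)–(A2), and (S1) for descent. The trajectory exists for all time and stays in $\Omega$. Along it, $\phi$ increases strictly to infinity, and*

$$\Theta'=N+O(1/\tau),\qquad c\,\alpha^{4/3}e^{-\alpha}\le\frac{d\alpha}{d\mathcal T}\le C\alpha^{8/3}e^{-\alpha}. \tag{6}$$

*The ratio $b$ is nonincreasing along the flow and along the iterates. For descent, the oscillation of each $s_i$ over step $k$ tends to zero.*

*Proof.* **Flow.** The loss decreases, so the flow stays in $U$. By (3), $d\phi/d\mathcal T=\lambda\|\nabla\phi\|^2>0$ and $\Theta'=N$. By (5), $\|\Theta'\|\le\|H\|/\tau$, so $b=\|H\|/\tau$ is nonincreasing. Therefore $\|\Theta'\|\le b(\Theta_0)\le B/2$, and the flow stays in $\Omega$.

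**Descent.** For $\Theta\in\Omega$, put $h=\eta\lambda$ and $L=\Lambda(B\phi+1)$. Since $\lambda\le C\phi^2e^{-\phi^3}$ and $\|H\|\ge c\phi$, there is $\eta_\star>0$ such that every $\eta\le\eta_\star$ gives

$$hL\le\frac1{2+\phi},\qquad h\phi\le\|H\|^2\qquad\text{throughout }\Omega. \tag{7}$$

Suppose inductively that $\Theta_k=(A,H)\in\Omega$ and $b(\Theta_k)\le B/2$. Evaluate $h$, $L$, $g=\nabla\phi$, and $\tau_k=\phi$ at this point, so that $\Theta_{k+1}=\Theta_k+hg$.

Let $\xi$ be any vector with $\langle g,\xi\rangle\ge\|\xi\|^2/h$. We claim that, on the segment from $\Theta_k$ to $\Theta_k+\xi$,

$$\|\nabla\phi-g\|\le L\|\xi\|,\qquad \langle\nabla\phi,\xi\rangle\ge\frac{\|\xi\|^2}{2h}. \tag{8}$$

Indeed, $\|\xi\|\le h\|g\|\le hL\le\frac12$. The Hessian bound therefore gives (8) on any initial piece of the segment where $\phi\ge\tau_0/2$. By (8), $\phi$ does not decrease on that piece, so by continuity the piece extends to the whole segment.

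First take $\xi=hg$. Then $\|\nabla\phi-g\|\le\|g\|/(2+\tau_k)$ along the step, $\phi$ increases strictly, and

$$\Theta'=\frac g{\langle\nabla\phi,g\rangle},\qquad \|\Theta'\|\le\frac2{\|g\|}\le B.$$

Thus the step stays in $\Omega$, and both $\Theta'$ and $N$ equal $g/\|g\|^2+O(1/\tau_k)$.

Over the step, $\alpha$ and the $s_i$ vary by at most $h$ times a polynomial in $\tau_k$. This quantity is bounded and tends to zero as $\tau_k\to\infty$. In particular, $\tau\asymp\tau_k$ and $\lambda\asymp h/\eta$ along the step. Hence $\Theta'=N+O(1/\tau)$ and $d\phi/d\mathcal T\asymp\lambda\|\nabla\phi\|^2$.

To close the induction, write $g_H=\beta H+g_\perp$ with $g_\perp\perp H$. By (5), $\beta>0$. The vector

$$\xi=\Big(hg_A,\ \frac{hg_\perp}{1+h\beta}\Big)$$

also satisfies $\langle g,\xi\rangle\ge\|\xi\|^2/h$. Adding it to $\Theta_k$ multiplies $\phi$ by at least $1+\|\xi\|^2/(2h\tau_k)$, by (8). By orthogonality, it multiplies $\|H\|$ by at most $1+\|\xi\|^2/(2\|H\|^2)$. So (7) gives $b(\Theta_k+\xi)\le b(\Theta_k)$.

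The point $\Theta_{k+1}$ is obtained from $\Theta_k+\xi$ by multiplying the head by $1+h\beta$. Enlarging the head preserves $U$, and (5) gives $\frac d{dt}\log\phi(A,tH)\ge1/t$ for every $(A,H)\in U$ and $t\ge1$. Hence this move does not increase $b$ either.

**Both dynamics.** We have shown that $d\alpha/d\mathcal T\asymp\phi^4e^{-\alpha}\|\nabla\phi\|^2$. The gradient bounds on $\Omega$ give the rest of (6). The upper bound in (6), together with $\|\Theta\|\le B\phi$, rules out blow-up in finite time. The lower bound forces $\alpha\to\infty$. □

*Remark B.2.* The limits do not depend on how the threshold $\eta_\star$ is chosen. For any fixed $\eta$, if the iterates satisfy $\phi\to\infty$ and $\|\Theta\|=O(\phi)$, then (7) holds with a late iterate as the checkpoint.

## C APPROXIMATE HOMOGENEITY OF ATTENTION

In this section, we bound the failure of Euler's identity at every point of $\Omega$. The dynamics play no role.

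**Lemma C.1** (Euler defect)**.** *There is $\delta\in(0,1/3]$ such that $|\langle N,N-Y\rangle|\le C\phi^{-3\delta}$ on $\Omega$.*

*Proof.* For each triple $\nu=(i,j,k)$, let $\Delta_\nu=z_{ij}-z_{ik}$, a polynomial in $A$. Softmax satisfies

$$\nabla p_{ij}=\sum_kp_{ij}p_{ik}\nabla\Delta_{ijk},\qquad p_{ij}p_{ik}\le e^{-|\Delta_{ijk}|}\le\frac1{1+\Delta_{ijk}^2}.$$

On $\Omega$ we have $\|v\|\le C\phi^3$. By (3) and (4), there is therefore a constant $C_0$ such that, at each point of $\Omega$,

$$\nabla_A\phi=C_0\,\phi\,F(A,\theta),\qquad F(A,\theta):=\sum_\nu\theta_\nu\frac{\nabla\Delta_\nu(A)}{1+\Delta_\nu(A)^2},$$

for some coefficients $|\theta_\nu|\le1$. The map $F$ is rational, so

$$\mu(\tau)=\max_{\|A\|\le B\tau,\ |\theta_\nu|\le1}\ \frac{|\langle A,F\rangle|}{1+\tau\|F\|}\ \in[0,B]$$

is semialgebraic. By (T2), choose a semialgebraic maximizer $(A(\tau),\theta(\tau))$. For large $\tau$ it is $C^1$, and substituting $A=\tau A'-\tau^2(A/\tau)'$ in the first slot of $\langle A,F\rangle$ gives

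$$\frac{\mu(\tau)}\tau\le\sum_\nu\big|\big(\arctan\Delta_\nu(A(\tau))\big)'\big|+\big\|\big(A(\tau)/\tau\big)'\big\|.$$

By (T1), each $\Delta_\nu(A(\tau))$ and each coordinate of $A(\tau)/\tau$ is eventually monotone. Since $\arctan$ and $A(\tau)/\tau$ are bounded, the right side is integrable at infinity. By (T3), it follows that $\mu(\tau)\le C\tau^{-3\delta}$ on $[\tau_0,\infty)$ for some $\delta\in(0,1/3]$.

The definition of $\mu$ gives $|\langle A,\nabla_A\phi\rangle|\le\phi\,\mu(\phi)\,(C_0+\|\nabla\phi\|)$ on $\Omega$. Combining this with (5),

$$|\langle N,N-Y\rangle|=\frac{|\phi-\langle\Theta,\nabla\phi\rangle|}{\phi\,\|\nabla\phi\|^2}\le\frac{(n+1)\phi^{-3}+\mu(\phi)(C_0+\|\nabla\phi\|)}{\|\nabla\phi\|^2}.$$

The claim follows from $\|\nabla\phi\|\ge1/B$. □

## D FINITE LENGTH OF THE RESCALED TRAJECTORY

In this section, we compare the trajectory with a definable curve that crosses the same energy levels.

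**Lemma D.1** (Convergence)**.** *Along the trajectory, $Y$ has finite length and $\liminf_{\tau\to\infty}\|Y-N\|=0$.*

*Proof.* On $\Omega$, consider the bounded definable maps

$$\zeta=\phi^{-\delta},\qquad P=(Y,\zeta),\qquad E=\tfrac12\|P\|^2,\qquad G=\|Y-N\|+\zeta>0.$$

**Any curve.** Along any $C^1$ curve in $\Omega$, the chain rule gives $\langle N,\dot\Theta\rangle=\|N\|^2\dot\phi$. Since $\dot\phi/\phi=-\dot\zeta/(\delta\zeta)$, Lemma C.1 yields

$$\langle N,\dot Y\rangle=\langle N,N-Y\rangle\,\dot\phi/\phi=O(\zeta^2)\,\dot\zeta .$$

Therefore

$$\dot E=\langle Y-N,\dot Y\rangle+\big(\zeta+O(\zeta^2)\big)\dot\zeta,\qquad\text{and so}\qquad|\dot E|\le CG\|\dot P\|. \tag{9}$$

**The trajectory.** Here $\tau\zeta'=-\delta\zeta$. By (6) and $3\delta\le1$, we also have $\tau Y'=N-Y+O(\zeta^3)$. Hence $\tau\|Y'\|\le CG$, and (9) gives

$$-\tau E'=\|Y-N\|^2+\delta\zeta^2+O(\zeta^3)\ge cG^2$$

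for large $\tau$. Thus $E$ eventually decreases strictly to a limit $E_\infty$. For small $x>0$, the level $\{E=E_\infty+x\}$ is nonempty, and we set

$$M(x)=\sup\{1/G(\Theta):\ \Theta\in\Omega,\ E(\Theta)=E_\infty+x\}\in(0,\infty].$$

For every large $R$,

$$\int_R^\infty G\,\frac{d\tau}\tau\le C\int_R^\infty\frac{-E'}G\,d\tau\le C\int_0^{E(\Theta(R))-E_\infty}M(x)\,dx. \tag{10}$$

**The comparison curve.** By (T2), choose a definable curve $x\mapsto\Theta_x\in\Omega$ with

$$E(\Theta_x)=E_\infty+x,\qquad 1/G(\Theta_x)\ge\tfrac12\min\{M(x),1/x\}.$$

By (T1), near $x=0$ this curve is $C^1$ and the bounded curve $P(\Theta_x)$ has finite length. Since $dE/dx=1$, (9) gives $1/G\le C\|dP/dx\|$. So $\min\{M(x),1/x\}$ is integrable near zero.

Because $1/x$ is not integrable, the definable set $\{x:M(x)>1/x\}$ contains no interval $(0,\varepsilon)$. It is a finite union of points and intervals, so it is disjoint from some such interval. Hence $M$ is integrable near zero.

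By (10), $\int^\infty G\,d\tau/\tau<\infty$. This gives both $\int^\infty\|Y'\|\,d\tau<\infty$ and $\liminf G=0$. □

## E IDENTIFICATION OF THE LIMIT

In this section, we deduce both theorems by equating the limits of $Y$ and $N$.

*Proof of Theorems 4.1 and 4.2.* Lemma B.1 gives global existence, monotonicity of $\Psi=3^{3/2}b^{-3}$, and $\alpha\to\infty$. Thus $\mathcal L\to0$, and $q\sim\phi^3$ by (4). By Lemma D.1, $\Theta/\phi$ has a limit $(A_*,H_*)$, and $H_*\ne0$ because $b\ge c$. Write

$$H_*=(V_*,W_*,a_*),\qquad \kappa=\|H_*\|^2/3,\qquad w_\infty=V_*W_*a_*.$$

Then

$$\frac r{\phi^2}\to\kappa,\qquad \Psi\to\gamma_\infty=\kappa^{-3/2},\qquad \frac H{\sqrt r}\to\frac{H_*}{\sqrt\kappa},\qquad \frac H{q^{1/3}}\to H_*,\qquad \frac vq\to w_\infty. \tag{11}$$

**Stationarity.** By Lemma D.1, there is a sequence $\tau\to\infty$ along which $N\to(A_*,H_*)$. Since $\|N\|\le b\to\|H_*\|$, we get $A_*=0$ and $\|N\|^2\to3\kappa$ along this sequence.

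Pass to a subsequence on which all $\omega_i$ and $s_i$ converge, and let $\bar s=\lim\sum_i\omega_is_i$. The limits of the $s_i$ lie in $\mathcal Z_\infty$; for descent, this uses the last assertion of Lemma B.1. By (4), $\bar s$ is a convex combination of points of $\mathcal Z_\infty$. Taking limits in $N_H=\|N\|^2\nabla_H\phi$ and using (3) gives

$$V_*=\kappa\,\bar s\,(W_*a_*)^\top,\qquad W_*=\kappa\,V_*^\top\bar s\,a_*^\top,\qquad a_*=\kappa\,W_*^\top V_*^\top\bar s. \tag{12}$$

**Balance.** Pair each equation in (12) with its left side. All three squared norms equal $\kappa\,\bar s^\top w_\infty$, and their sum is $3\kappa$. Hence

$$\|V_*\|^2=\|W_*\|^2=\|a_*\|^2=\kappa,\qquad \bar s^\top w_\infty=1. \tag{13}$$

By the second equation in (12), the rows of $W_*$ are multiples of $a_*^\top$, so $\|W_*a_*\|=\|W_*\|\|a_*\|=\kappa$. The first equation then gives

$$w_\infty=\kappa^3\bar s,\qquad \|w_\infty\|^2=\kappa^3=\gamma_\infty^{-2}. \tag{14}$$

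In particular, $v/\|v\|\to u_\infty=\gamma_\infty w_\infty$. Equations (11), (13), and (14), together with $A_*=0$ and $\|QK^\top\|\le\|A\|^2$, give every limit in the two theorems that does not involve $\mathcal T$.

**Maximum margin.** At all times $s_i^\top v/q\ge1$, so $w_\infty$ is feasible for (1). Any feasible $w$ satisfies $\bar s^\top w\ge1$. By (14), this means $w_\infty^\top w\ge\|w_\infty\|^2$, and therefore

$$\|w\|^2\ge\|w_\infty\|^2+\|w-w_\infty\|^2 .$$

Thus $w_\infty$ is the unique minimizer.

**Training time.** Integrating the bounds on $d\mathcal T/d\alpha$ from (6) gives, for large $\alpha$,

$$c\,e^\alpha\alpha^{-8/3}\le\mathcal T\le C\,e^\alpha\alpha^{-4/3}.$$

Hence $q\sim\alpha\sim\log\mathcal T$. Since $\mathcal L\asymp e^{-\alpha}$, the same inequalities give the loss bounds. Finally, $\|\Theta\|\sim\sqrt{3\kappa}\,\phi\sim\sqrt3\,\gamma_\infty^{-1/3}(\log\mathcal T)^{1/3}$. □
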